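# A Complete Set of Minimum Information Inequalities for Families of Distributions with Shared Marginals

Claude

*Autonomous unpublished manuscript*

**Abstract**

Causal structures with hidden variables can be tested with minimum information (minInf) terms, which are obtained by minimizing the information about a target over all distributions that share given marginals with the data. Several data processing inequalities are known for these terms, but the region that they occupy has not been characterized. We determine the closure of this region for one target, any number of predictors, and all overlapping sets of preserved marginals that contain the target. It is a polyhedral cone, defined by inequalities that glue distributions along trees. Thus, unlike entropies, these terms obey a finite and explicit list of laws. The proof constructs distributions in which no coupling does appreciably better than gluing. As a consequence, linear programming finds every inequality among these terms that follows stably from conditional independencies of the target. In the instrumental scenario, a single convex term dominates the known iterated bound for a fixed target and is optimal. We also show that every polymatroid is a limit of information functions with vanishing synergy.

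**Keywords:** causal discovery; hidden variables; entropic inequalities; data processing inequalities; minimum information; unique information; junction trees; Shannon entropy cone

**MSC:** 62H22; 62D20; 94A15; 94A17

## 1. Introduction

A causal structure restricts the distribution of the observable variables even when its conditional independencies involve hidden variables [1]. Entropic inequalities express such restrictions without reference to the size of the alphabets. They are derived by combining general laws of information with the causal independencies and then eliminating the terms that cannot be observed [2,3]. This procedure is limited by our knowledge of the general laws. With four or more variables, the basic Shannon inequalities are incomplete [4], and no finite list of linear inequalities is complete [5].

A second kind of information term has recently entered this procedure. Chicharro and Nguyen [6] derived causal constraints from the unique information of Bertschinger et al. [7], which is a minimum over distributions that preserve two marginals. Chicharro [8] considered general *minimum information* (minInf) terms, which preserve many overlapping marginals. That work proved a data processing (DP) inequality for them and iterated it to tighten the instrumental inequality. It also proposed deriving causal constraints systematically from a cone of minInf terms, and left the characterization of such cones open ([8], Section 3.6).

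The known laws of these terms include monotonicity, the DP inequalities of [6,8], and the triangle inequality for unique information [9]. In the converse direction, secret sharing shows that ordinary mutual informations about one target are constrained only by monotonicity [10]. That construction does not control the minima independently of the ordinary terms. The inflation technique [11] is complete at the level of probabilities, but it does not identify the inequalities among information terms.

Here we characterize the cone for one target and arbitrary sets of preserved marginals. It is polyhedral for every number of predictors, and all its inequalities come from one operation, gluing along a tree. The main work is the converse. For any vector that satisfies these inequalities, we build a distribution that approximately attains all the prescribed minima at once. The result covers minima whose conditioning variables lie in a preserved marginal, which are convex programs. Some restriction is unavoidable: a cone that also records all joint entropies, as envisaged in [8], inherits the difficulties of [4,5].

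Section 2 reviews definitions and earlier results. Section 3.1 derives the tree inequalities, and Section 3.2 states their completeness. Sections 3.3 and 3.4 give the causal consequences, and Section 3.5 compares the cone with entropy cones. The converse is proved in the Appendices.

## 2. Methods

All variables have finite alphabets, and logarithms are in base two.

### 2.1. Families with Shared Marginals and minInf Vectors

Consider a target $Z$ and predictors $Y_i$, $i\in N=\{1,\dots,n\}$, with joint distribution $P$. Predictors may be observable or hidden. A *pattern* $K$ is a nonempty collection of subsets of $N$ that is closed under taking subsets. We write $\langle O_1,\dots,O_m\rangle$ for the pattern generated by $O_1,\dots,O_m$, and $V(K)$ for the union of the sets in $K$.

The family $\Delta_KP$ consists of the distributions $Q$ with $Q(Z,Y_O)=P(Z,Y_O)$ for all $O\in K$. The *minInf vector* of $P$ has one coordinate for each pattern:

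$$F_P(K)=\min_{Q\in\Delta_KP}I_Q(Z;Y_{V(K)}).\tag{1}$$

We abbreviate $F(\langle S\rangle)$ as $F(S)$, so that $F_P(S)=I(Z;Y_S)$. If $E\in K$, then $F_P(K)-F_P(E)$ is the minimum of $I_Q(Z;Y_{V(K)}|Y_E)$. In particular, the conditional unique information [6,7] is

$$I(Z;Y_A\backslash\backslash Y_B|Y_O)=F_P(\langle A\cup O,B\cup O\rangle)-F_P(B\cup O).$$

Patterns generated by singletons give the union information of [12,13].

### 2.2. The Iterated Instrumental Inequality

Let $U$ be hidden and suppose that $Z\perp U|\mathbf B_0$. For any observable $X$, the chain rule gives [3,8]

$$H(X|Z,\mathbf B_0)\geqslant I(Z;U|Y_E),\qquad Y_E=(X,\mathbf B_0).\tag{2}$$

A test requires an observable lower bound on the right-hand side. Let $O_0=E$ and $O_j=A_j\cup B_j$, with $A_j$ disjoint from $O_0,\dots,O_{j-1}$, and suppose that

$$Z\perp Y_{A_j}\,|\,U,Y_{B_j},\qquad j=1,\dots,m.\tag{3}$$

If $B_j\subseteq O_{j-1}$ for all $j$, then Theorem 1 of [8], applied with a fixed target and a fixed hidden set, gives

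$$I(Z;U|Y_E)\geqslant\sum_{j=1}^m\ \min_{Q\in\Delta_{\langle O_0,\dots,O_j\rangle}P}I_Q(Z;Y_{A_j}|Y_{O_0\cup\dots\cup O_{j-1}}).\tag{4}$$

The later terms of this sum are in general non-convex programs.

### 2.3. Entropy Cones and Junction Trees

A *polymatroid* is a monotone submodular set function that vanishes on $\varnothing$. Polymatroids form the Shannon cone. The closure $\bar\Gamma_n^*$ of the set of entropy functions $S\mapsto H(Y_S)$ is a convex subcone of it [4]. We use three published results.

1. For $n\geqslant4$, the cone $\bar\Gamma^*_n$ is not polyhedral [5].
2. If $h\in\bar\Gamma_n^*$, then $S\mapsto h(S)-\sum_{i\in S}[h(N)-h(N\setminus i)]$ belongs to $\bar\Gamma_n^*$ [14].
3. Suppose that, in a finite simplicial complex, every set of pairwise adjacent vertices is a simplex and there is no chordless cycle of length at least four. Then the maximal simplices form the nodes of a *junction tree*, that is, a tree in which the nodes containing any given vertex are connected [15].

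The main theorem needs only the third.

## 3. Results

We first derive a family of inequalities and then show that there are no others. The causal results follow from this characterization.

### 3.1. Data Processing Inequalities from Gluing Trees

**Definition 1** (Gluing tree)**.** *A gluing tree for a pattern $K$ is a finite tree with:*

- *a pattern $K_a$ at each node $a$;*
- *a label $S_e\in K_a\cap K_b$ at each edge $e=\{a,b\}$;*
- *a node $a(O)$ with $O\in K_{a(O)}$ for each $O\in K$.*

*We require that $O\cap O'\subseteq S_e$ for every edge $e$ on the path from $a(O)$ to $a(O')$. The associated tree inequality is*

$$F(K)\leqslant\sum_aF(K_a)-\sum_eF(S_e),\tag{5}$$

*and its right-hand side is the cost of the tree. The cone $\mathcal T_n$ consists of the vectors that satisfy $F(\varnothing)=0$ and all tree inequalities.*

One-node trees say that $F$ is monotone. If a root $a_0$ is chosen and $S_a$ labels the edge from $a$ to its parent, the cost equals

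$$F(K_{a_0})+\sum_{a\ne a_0}[F(K_a)-F(S_a)].\tag{6}$$

For monotone $F$, each bracket is nonnegative.

**Proposition 1** (Tree inequalities)**.** *Every minInf vector belongs to $\mathcal T_n$.*

**Proof.** Let $Q_a$ attain $F_P(K_a)$. Draw $Z$, and draw a copy $Y^{a_0}$ of the predictors from $Q_{a_0}(\cdot|Z)$. Visit the other nodes, parents first. At node $a$, copy $Y^a_{S_a}$ from the parent and draw the rest of $Y^a$ from $Q_a(\cdot|Z,Y^a_{S_a})$. Both ends of the edge preserve $P(Z,Y_{S_a})$, so $(Z,Y^a)$ has distribution $Q_a$. With $Y^{<a}$ denoting the earlier copies,

$$\begin{aligned}I(Z;Y^a|Y^{<a})&\overset{(a)}=H(Y^a|Y^{<a})-H(Y^a|Z,Y^a_{S_a})\\&\overset{(b)}\leqslant I(Z;Y^a|Y^a_{S_a})=F_P(K_a)-F_P(S_a).\end{aligned}$$

Here the predictors outside $V(K_a)$ are taken to be constant under $Q_a$. Equality (a) holds by construction. Inequality (b) holds because $Y^a_{S_a}$ is part of $Y^{<a}$. By the chain rule, the information in all the copies is at most the cost (6).

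For $i\in O\in K$, set $Y'_i=Y_i^{a(O)}$. The path condition makes this independent of $O$. Hence $(Z,Y')$ preserves all the marginals in $K$, which proves (5). □

Gluing along trees goes back to Vorob'ev [16], and single gluing steps underlie the proofs in [8,9]. For example, the nodes $\langle A,B\rangle$ and $\langle B,C\rangle$, joined with label $B$, give the triangle inequality. In a larger tree a predictor may be resampled several times, as in

$$F(\langle12,34\rangle)\leqslant F(\langle12,23\rangle)+F(\langle23,14\rangle)+F(\langle14,34\rangle)-F(23)-F(14).$$

Nevertheless, trees of bounded size suffice.

**Proposition 2** (Finiteness)**.** *The cone $\mathcal T_n$ is defined by $F(\varnothing)=0$ and the trees with at most $2^{2n+1}$ edges. In particular, it is a rational polyhedral cone.*

**Proof.** The one-node trees make $F$ monotone. Call the at most $2^n$ nodes $a(O)$ *marked*. By (6), deleting an unmarked leaf does not increase the cost. After all such deletions, the marked nodes and the branching nodes divide the tree into fewer than $2^{n+1}$ paths.

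If two edges of one path have the same label, delete the nodes between them and keep a single edge with that label. The result is a gluing tree for $K$, and its cost has dropped by a sum of brackets from (6). In the end, each path has at most $2^n$ edges. □

### 3.2. The Region of minInf Vectors

**Theorem 1** (Characterization of the minInf cone)**.** *For every $n$, the closure of the set of minInf vectors $F_P$ is exactly $\mathcal T_n$.*

**Proof.** The proof is given in Appendices A–C. □

To see the idea, suppose that $F$ takes integer values, and let the target consist of large random tables. A set of predictors with value $w$ knows one table entry for each threshold $\theta=1,\dots,w$. Two sets must know the same entry at threshold $\theta$ if their overlap has value at least $\theta$. If no other entries coincide, the information in a configuration is the number of connected components at each threshold, summed over the thresholds. In a forest, the number of components is the number of nodes minus the number of edges. The sum is therefore the cost in (5).

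The difficulty is that the minimization ranges over all couplings. With finite alphabets, some of them exploit cycles or accidental coincidences of entries. We therefore refine the distribution in many rounds. Each round breaks the cycles of the previous one, and it lets two entries coincide only if a connecting path is present. A compactness argument shows that any coupling gains on only a negligible fraction of the total information.

### 3.3. Complete Sets of Causally Informative minInf Inequalities

Consider any list of independencies $Z\perp Y_{A_j}|Y_{B_j}$, in which predictors may be hidden. Their total violation is the linear form

$$\delta(F)=\sum_j[F(A_j\cup B_j)-F(B_j)].$$

Call a linear inequality $L(F)\geqslant0$ a *stable consequence* of the list if $\liminf L(F_{P_k})\geqslant0$ whenever the vectors $F_{P_k}$ are bounded and $\delta(F_{P_k})\to0$.

**Theorem 2** (Completeness of linear elimination)**.** *The following are equivalent:*

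*(i) $L\geqslant0$ is a stable consequence of the independencies.*

*(ii) $L\geqslant0$ on $\mathcal T_n\cap\{\delta=0\}$.*

*(iii) For some $\lambda\geqslant0$, the form $L+\lambda\delta$ is a nonnegative combination of tree inequalities, with $F(\varnothing)$ set to zero.*

**Proof.** By Theorem 1, every point in (ii) is a limit of minInf vectors, so (i) implies (ii). Proposition 2 and Farkas' lemma then give (iii) with a real $\lambda$. This number can be increased, because $\delta\geqslant0$ is a sum of one-node inequalities. Proposition 1 shows that (iii) implies (i). □

Eliminating the patterns that contain hidden predictors thus gives a finite list of testable inequalities that implies all the stable ones. The facets and equations of the projected cone form an irredundant list.

Stability cannot be omitted, as is also the case for conditional entropy inequalities [17]. For $n=3$, let $F(K)=1$ if $K$ contains all three pairs, and $F(K)=0$ otherwise. In a gluing tree for such a $K$, the path condition forces the median of $a(12),a(13),a(23)$ to contain all three pairs. Hence $F\in\mathcal T_3$ by (6). However, if each pair is exactly independent of $Z$, then $P(Z)P(Y_N)$ preserves the three marginals, and $F_P(\langle12,13,23\rangle)=0$.

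### 3.4. The Optimal minInf Bound in the Instrumental Scenario

For the independencies (3), the best bound has a closed form. We only assume that each $B_j$ lies in *some* earlier set $O_{i(j)}$, which includes the chains of Section 2.2. Here $N$ indexes the observable predictors and $u$ is the index of $U$. Put $K^*=\langle O_0,\dots,O_m\rangle$.

**Theorem 3** (Optimal lower bound on hidden information)**.** *Every distribution satisfies*

$$I(Z;U|Y_E)+\sum_{j=1}^mI(Z;Y_{A_j}|U,Y_{B_j})\geqslant F_P(K^*)-F_P(E).\tag{7}$$

*The right-hand side is at least the sum in (4). Conversely, for every $F\in\mathcal T_n$ there is a sequence of distributions of $(Z,Y_N,U)$, with bounded $I(Z;Y_N,U)$, along which:*

- *the observable minInf vector tends to $F$;*
- *the sum in (7) tends to zero;*
- *$I(Z;U|Y_E)$ tends to $F(K^*)-F(E)$.*

**Proof.** Take the nodes $\langle O_j\cup u\rangle$, and join node $j$ to node $i(j)$ with label $B_j\cup u$. Every occurrence of a predictor after its first is inherited through such a label. This is therefore a gluing tree for $K^*$, and (5) gives (7).

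A minimizer for $K^*$ is feasible for every term in (4). By the chain rule, its values for these terms add up to $F_P(K^*)-F_P(E)$. This proves the comparison.

For the converse, assign *prices* to the following *basic* patterns on $N\cup u$:

- each observable pattern $K$ has price $F(K)$;
- $K_u^*=\langle O_0\cup u,\dots,O_m\cup u\rangle$ has price $F(K^*)$;
- $\langle N\cup u\rangle$ has price $F(N)$.

Let $g(S)$ be the least price of a basic pattern that contains $S$. Then $g(S)=F(S)$ for $S\subseteq N$, and $g(O\cup u)=F(K^*)$ for $O\in K^*$. Define $F^+(K)$ as the infimum of the costs of gluing trees for $K$ with basic nodes, using prices at the nodes and $g$ at the edges. By (6), a tree costs at least the price of each of its nodes. Hence $F^+(S)=g(S)$.

We check that $F^+\in\mathcal T_{n+1}$. In any gluing tree, replace each node $a$ by a nearly optimal basic tree for $K_a$. Attach each original edge $e$ to the nodes assigned to $S_e$. Inside each inserted tree, the path from $O$ to $O'$ runs between nodes assigned to sets that contain $O\cap O'$. The result is thus a basic gluing tree, which proves (5) for $F^+$.

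Next, let $K$ be observable. A basic tree with a node $\langle N\cup u\rangle$ costs at least $F(N)\geqslant F(K)$. In any other basic tree, an edge whose label contains $u$ joins two nodes $K_u^*$ and has value $F(K^*)$. Contract these edges and replace $K_u^*$ by $K^*$. This gives an observable gluing tree with the same cost, so the cost is at least $F(K)$. Therefore $F^+(K)=F(K)$. Applying Theorem 1 to $F^+$ gives the sequence. □

Under (2) and (3), the resulting test is

$$H(X|Z,\mathbf B_0)\geqslant F_P(K^*)-I(Z;X,\mathbf B_0),\tag{8}$$

and it needs one convex minimization. No continuous function of the observable minInf vector gives a larger stable bound on $I(Z;U|Y_E)$ at any point.

The gain over (4) is unbounded. Let $Z=(Z_1,\dots,Z_m)$ and $Y_j=(Z_j,\xi_j)$, where all components are independent uniform bits. Take $E=B_j=\varnothing$ and $A_j=\{j\}$. Every coupling determines $Z$, so (7) gives $m$ bits. For $j\geqslant3$, the coupling with $\xi_1\oplus\xi_2=Z_j$ makes term $j$ of (4) vanish, so that sum is two bits.

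### 3.5. Relation to Entropy Cones

The *synergy* of a set $S$ is $F_P(S)-F_P(\langle\{i\}:i\in S\rangle)$ [12,13]. It vanishes when the predictors are functions of the target, and then $I(Z;Y_S)$ is an entropy function. One might expect a small synergy to force the non-Shannon inequalities approximately. It does not.

**Corollary 1** (The Shannon cone as the region without synergy)**.** *A set function $g$ is a polymatroid if and only if there is a sequence of distributions along which, for every $S$, $I(Z;Y_S)\to g(S)$ and the synergy of $S$ tends to zero.*

**Proof.** By monotonicity and Theorem 1, such a sequence exists exactly when $K\mapsto g(V(K))$ belongs to $\mathcal T_n$. In that case, trees with one and two nodes give monotonicity and submodularity. Conversely, let $g$ be a polymatroid. Adding $V(K_a)$ to the union of the earlier nodes raises $g$ by at most $g(V(K_a))-g(S_a)$. Summing gives (5). □

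The situation changes if the non-convex terms of (4) are recorded together with $H(Z)$. For $i\notin S$, let $m(i|S)$ be the minimum of $I_Q(Z;Y_i|Y_S)$ over the distributions that preserve every $P(Z,Y_l)$.

**Proposition 3** (A non-polyhedral cone of non-convex terms)**.** *For $n\geqslant4$, the closed convex cone generated by the vectors $(H(Z),(m(i|S))_{i,S})$ is not polyhedral.*

**Proof.** For each ordering of $N$, sum the terms $m(i|S)$ in which $S$ is the set of predecessors of $i$. Let $d$ be the total, over all orderings, of $H(Z)$ minus this sum. For each set $S$, fix an ordering that starts with $S$, and let $\hat h(S)$ be the sum of its first $|S|$ terms. Both $d$ and $\hat h$ are linear in the coordinates.

Consider the coupling in which the predictors are independent given $Z$. In it,

$$h(S):=I(Z;Y_S)=H(Y_S)-\sum_{i\in S}H(Y_i|Z),\qquad H(Y_i|Z)\leqslant H(Y_i|Y_{N\setminus i}).$$

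Result 2 of Section 2.3 gives $h\in\bar\Gamma_n^*$, after adding a nonnegative modular function. Moreover, $m(i|S)\leqslant h(S\cup i)-h(S)$ and $h(N)\leqslant H(Z)$. It follows that $0\leqslant h(S)-\hat h(S)\leqslant d$.

Thus $\hat h$ is within distance $d$ of $\bar\Gamma_n^*$ in the maximum norm, and this bound passes to the closed convex cone. The face $d=0$ is therefore mapped into $\bar\Gamma_n^*$. Taking $Z=Y_N$ shows that its image contains every entropy function. If the cone were polyhedral, then $\bar\Gamma_n^*$ would be too, contrary to result 1. □

## 4. Discussion

We have determined the closure of the region of convex minInf terms for one target. Gluing along trees accounts for all their inequalities, however the preserved marginals overlap. For these terms, the elimination program proposed in [8] therefore has a finite starting point that loses no stable inequality. In the instrumental scenario, it reduces to one optimal convex term.

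The completeness has limits. It concerns independencies that have the target on one side, and consequences that tolerate small violations of them. Exact independencies can imply more, as Section 3.3 shows, and so can independencies among the predictors. Our results also do not cover the steps of [8] that marginalize part of the target.

Three questions remain open. The first is whether the convex cone stays polyhedral when $H(Z)$ is added as a coordinate; our construction uses targets of very large entropy. The second is how large the alphabets must be, since the compactness argument gives no useful bound. The third is which tree inequalities survive for quantum predictors, where the copying in Proposition 1 is not available.

## Appendix A. Construction of the Distributions

Fix an integer-valued $F\in\mathcal T_n$ and an integer $q\geqslant2$. Put $\beta=2^n$, $W=F(N)+n$, and

$$w_K(S)=|S|+\begin{cases}F(S),&S\in K,\\F(K),&S\notin K.\end{cases}$$

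This function is strictly increasing in $S$, with $w_K(\varnothing)=0$ and $w_K(N)=F(K)+n\leqslant W$.

### A.1. Systems

A *system* consists of:

- a finite set $\Omega$ with the uniform distribution;
- disjoint finite sets of *vertices* $\mathcal V_1,\dots,\mathcal V_n$, with an event $\Omega(v)\subseteq\Omega$ for each vertex $v$;
- a distribution $\mu_K$ on $\mathcal V_1\times\dots\times\mathcal V_n$ for each pattern $K$.

A tuple $x$ in the support of $\mu_K$ is a *$K$-cell*, and we identify it with its set of vertices. Vertices that lie in no cell are discarded. A *simplex* is a nonempty subset of a cell. For a set $\sigma$ of vertices, put $\Omega(\sigma)=\bigcap_{v\in\sigma}\Omega(v)$. We say that $\sigma$ is *present* at $z$ if $z\in\Omega(\sigma)$.

We construct systems of levels $k=0,1,\dots$ with three properties.

**(P1)** If $S\in K$, then $x_S$ has the same distribution under $\mu_K$ as under $\mu_{\langle N\rangle}$.

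**(P2)** If a $K$-cell and a $K'$-cell agree on $S$, and $S\notin K$, then $K'=K$.

**(P3)** For all $K$, $S$, and $z$,

$$\mu_K\big(z\in\Omega(x)\,\big|\,x_S\big)=\mathbf 1[z\in\Omega(x_S)]\,\big(q^{w_K(S)-w_K(N)}\beta^{|S|-n}\big)^k.$$

Consider a simplex $\sigma=x_S$ in a $K$-cell. Call it *ordinary* if $S\in K$. Its *pattern* $K(\sigma)$ is $\langle S\rangle$ if it is ordinary, and $K$ otherwise. Its *weight* is $w(\sigma)=F(K(\sigma))+|S|=w_K(S)$. By (P2), none of these depends on the chosen cell. Weights increase strictly under inclusion.

**Level zero.** Let $\Omega$ be one point, and let every event be $\Omega$. Choose distinct nonzero elements $g_K$ of a finite abelian group. Under $\mu_K$, independently for each nonempty $T\subseteq N$, draw uniform shares $(\xi_{T,i})_{i\in T}$ whose sum is zero if $T\in K$, and $g_K$ otherwise. Vertex $x_i$ consists of $i$ and all its shares.

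Any proper subset of the shares for $T$ is uniform, which gives (P1). The sum of the shares for $T=S$ gives (P2). Property (P3) is immediate.

### A.2. The Refinement Step

Suppose that level $k-1$ is given. Form the complete graph whose nodes are all its cells, and fix a cell $x_*$. For $1\leqslant\theta\leqslant W$ and $z\in\Omega$, call an edge $\{x,\tilde x\}$ *$(\theta,z)$-open* if the vertices of $x\cap\tilde x$ that are present at $z$ form a simplex of weight at least $\theta$. For a set $\varphi$ of edges, let $\varphi[\theta,z]$ be $\varphi$ with these open edges removed.

An *address* is a pair consisting of a threshold $\theta$ and a set of edges. A *table* is a function from addresses to $\{1,\dots,q\}$. The new space $\Omega'$ consists of the pairs $(z,s)$, with $z\in\Omega$ and $s$ a table.

To draw a new $K$-cell, first draw $x$ from $\mu_K$. Then perform three steps.

**Step 1: table constraints.** Draw $\varphi$ uniformly among the edge sets whose set of odd-degree nodes is $\{x\}\triangle\{x_*\}$. Draw independent uniform values $t_1,\dots,t_W\in\{1,\dots,q\}$. Define

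$$\Psi_S=\{(z,s):z\in\Omega(x_S),\ \ s(\theta,\varphi[\theta,z])=t_\theta\ \text{ for }1\leqslant\theta\leqslant w_K(S)\}.$$

These sets decrease as $S$ grows, and $\Psi_\varnothing=\Omega'$.

**Step 2: vertex events.** Independently for each $\omega\in\Omega'$, draw a set $\Lambda_\omega\subseteq N$ with

$$\Pr(\Lambda_\omega\supseteq S)=\beta^{-|S|}\,\mathbf 1[\omega\in\Psi_S]\qquad\text{for all }S.$$

This distribution exists. Indeed, inclusion–exclusion gives $\Pr(\Lambda_\omega=S)=0$ if $\omega\notin\Psi_S$, and otherwise a value of at least $\beta^{-|S|}(1-2^n/\beta)=0$. The event of the $i$-th new vertex is $\{\omega:i\in\Lambda_\omega\}$.

**Step 3: marks.** Two old vertices are *adjacent* if they form a simplex. Draw the following marks, independently for each $C$ and independently of the previous steps.

- For each set $C$ of pairwise adjacent old vertices that is not a simplex, give the vertices of $x\cap C$ uniformly random distinct marks from $\{1,\dots,|C|-1\}$.
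- For each chordless cycle $C$ of length at least four, fix one edge of $C$ in advance. The set $x\cap C$ is empty, a vertex, or an edge. Give its vertices uniform bits, constrained to differ on the fixed edge and to agree on any other edge.

The new vertex $x'_i$ consists of $x_i$, its new event, and its marks. The projection $\pi(x_i')=x_i$ maps simplices to simplices and preserves patterns, weights, and presence. Step 2 guarantees that

$$\Omega'(x_S')\subseteq\Psi_S.\tag{A1}$$

Step 1 adapts the random coloring of clusters [18] and the mod 2 homology cover of a graph [19]. The two kinds of marks adapt constructions from [20] and [21]. The aim of making a finite complex locally tree-like follows Otto [22].

**Lemma A1** (Preservation of marginals)**.** *The new system satisfies (P1)–(P3).*

**Proof.** Property (P2) is inherited through $\pi$.

We claim that the distribution of $x'_S$ given $x$ depends only on $x_S$. This holds for the marks, because restricting a uniform admissible marking gives a uniform admissible marking. The distribution of the events of $x_S'$ is determined by that of $(\Psi_T)_{T\subseteq S}$. Let $\tilde x\neq x$ be a cell that agrees with $x$ on $S$. Toggling the edge $\{x,\tilde x\}$ is a bijection between the choices of $\varphi$ for the two cells. This edge is $(\theta,z)$-open whenever $T\subseteq S$, $z\in\Omega(x_T)$, and $\theta\leqslant w_K(T)$. Hence toggling it changes none of these $\Psi_T$. This proves the claim, and (P1) follows.

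For (P3), fix $\omega=(z,s)$. Condition on $x$, on $\varphi$, on the $t_\theta$ with $\theta\leqslant w_K(S)$, and on a value of $x'_S$ that is present at $\omega$. The other $t_\theta$ remain independent and uniform, since the distribution of $x_S'$ does not involve them. Therefore $\omega\in\Psi_N$ with probability $\mathbf 1[z\in\Omega(x)]\,q^{w_K(S)-w_K(N)}$. In that case, $\Lambda_\omega=N$ with conditional probability $\beta^{|S|-n}$. By the claim, $x$ is independent of $x'_S$ given $x_S$. Averaging over $x$ with the old (P3) gives the new (P3). □

**Lemma A2** (Unchanged configurations have junction trees)**.** *Let $D$ be a set of vertices of level $k\geqslant1$ on which $\pi$ is injective. Suppose that a subset of $D$ is a simplex if and only if its image is. Then the complex of simplices contained in $D$ has a junction tree.*

**Proof.** Suppose that $C\subseteq D$ is pairwise adjacent and is not a simplex. Then the same holds for $\pi(C)$. The vertices of $C$ would carry pairwise distinct marks from a set of size $|C|-1$, which is impossible. A chordless cycle in $D$ of length at least four would project to such a cycle. Its bits would then change exactly once around the cycle, which is also impossible. Result 3 of Section 2.3 applies. □

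### A.3. The Distribution and the Upper Bound

At level $r$, define

$$Q_K(z,x)=|\Omega|^{-1}\mu_K(x)\,\mathbf 1[z\in\Omega(x)]\,\big(q^{w_K(N)}\beta^n\big)^r.$$

By (P3), its marginals are

$$Q_K(z,x_S)=|\Omega|^{-1}\mu_K(x_S)\,\mathbf 1[z\in\Omega(x_S)]\,\big(q^{w_K(S)}\beta^{|S|}\big)^r.$$

Taking $S=\varnothing$ shows that $Q_K$ is a probability distribution with uniform $Z$. Set $P=Q_{\langle N\rangle}$. By (P1), $Q_K\in\Delta_KP$. The mutual information under $Q_K$ is at most the expectation of $\log[Q_K(x|z)/\mu_K(x)]$. Hence

$$F_P(K)\leqslant r\,[(F(K)+n)\log q+n\log\beta].\tag{A2}$$

## Appendix B. A Lower Bound for All Couplings

Fix a pattern $K$ with $F(K)>0$, and fix $0<\varepsilon<1$. A *$K$-tuple* is a tuple $y=(y_i)_{i\in V(K)}$ of vertices of one level, with $y_i\in\mathcal V_i$, such that $y_O$ is an ordinary simplex for every nonempty $O\in K$. Let $p_r$ be the largest probability with which a $K$-tuple of level $r$ is present.

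Under any $Q\in\Delta_KP$, the predictors in $V(K)$ form a $K$-tuple that is present at $Z$. Thus $H_Q(Z|Y_{V(K)})\leqslant\log(p_r|\Omega|)$, and

$$F_P(K)\geqslant-\log p_r.\tag{A3}$$

It remains to bound $p_r$.

### B.1. Addresses and Connecting Chains

A point of level $r$ is a sequence $\omega=(s_1,\dots,s_r)$ of independent uniform tables. Presence at level $k$ refers to $z_k=(s_1,\dots,s_k)$.

For each simplex $\sigma$ of level $k\geqslant1$, fix a cell $x(\sigma)$ that contains it. Also fix a draw $\varphi(\sigma),t(\sigma)$ of Step 1 that can produce this cell. These choices do not depend on $\omega$. If $\sigma$ is present, then (A1) gives

$$s_k\big(\theta,\varphi(\sigma)[\theta,z_{k-1}]\big)=t_\theta(\sigma),\qquad1\leqslant\theta\leqslant w(\sigma).\tag{A4}$$

We say that $\sigma$ *reads* this address at threshold $\theta$.

For two simplices $\sigma,\sigma'$ of level $k$, the set of odd-degree nodes of $\varphi(\sigma)\triangle\varphi(\sigma')$ is $\{\pi x(\sigma)\}\triangle\{\pi x(\sigma')\}$. This edge set therefore contains a path from $\pi x(\sigma)$ to $\pi x(\sigma')$, possibly of length zero. Fix one such path $\gamma(\sigma,\sigma')$. If the two simplices read the same address at threshold $\theta$, then all edges of this path are $(\theta,z_{k-1})$-open.

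For a simplex $\tau$ of level $k'\leqslant k-1$, let $\operatorname{last}(\sigma,\sigma',\tau)$ be the last cell on the path whose projection to level $k'$ contains $\tau$, if there is one. This cell does not depend on $\omega$.

**Lemma A3** (Connecting chains)**.** *Let $\sigma,\sigma'$ be present simplices of level $k$ that read the same address at threshold $\theta$. Let a bar denote projection to a level $k'\leqslant k-1$. There are present simplices $\tau_0=\pi\sigma,\tau_1,\dots,\tau_L$ of level $k-1$ and weight at least $\theta$ such that:*

*(i) the simplices $\bar\tau_l$ are distinct;*

*(ii) $\tau_{l+1}\subseteq\operatorname{last}(\sigma,\sigma',\bar\tau_l)$ for $l<L$;*

*(iii) $\bar\tau_l\cup\bar\tau_{l+1}$ is a simplex for $l<L$, and so is $\bar\tau_L\cup\bar\sigma'$.*

**Proof.** Given $\tau_l$, consider the cell $\operatorname{last}(\sigma,\sigma',\bar\tau_l)$. If it ends the path, then it contains $\pi\sigma'$, and we stop. Otherwise, let $\tau_{l+1}$ consist of the present vertices that it shares with the next cell. The edge between the two cells is open, so $w(\tau_{l+1})\geqslant\theta$. This gives (ii) and (iii). The last occurrence of $\bar\tau_{l+1}$ is strictly later than that of $\bar\tau_l$. Hence the process ends and (i) holds. □

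### B.2. Counting Distinct Addresses

Starting from $D_0(y)=y$, obtain $D_{h+1}(y)$ from $D_h(y)$ as follows. Add the projections of its vertices. Also add the vertices of every defined cell $\operatorname{last}(\sigma,\sigma',\tau)$ whose three arguments lie in $D_h(y)$. The set $D_h(y)$ does not depend on $\omega$, and its size is bounded in terms of $n$ and $h$ only.

**Lemma A4** (Many distinct addresses)**.** *There is an integer $R$, independent of $q$, with the following property. For every $r\geqslant R$, every $K$-tuple $y$ of level $r$, and every $\omega$ at which $y$ is present, there is an $\ell\in\{1,\dots,R\}$ such that the present simplices in $D_R(y)$ read at least $(1-\varepsilon)\ell F(K)$ distinct addresses in the tables $s_r,\dots,s_{r-\ell+1}$.*

Addresses in different tables are counted separately.

**Proof.** Suppose that there is a counterexample $(q,r,y,\omega)$ for each $R=1,2,\dots$

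**(a) Passing to a limit.** Consider the formal expressions that build a vertex from the symbols $y_i$, using $\pi$ and coordinates of $\operatorname{last}$. There are countably many. Each has a *depth* $j$, meaning that its value has level $r-j$. For large $R$ this value, when defined, lies in $D_R(y)$.

By a diagonal argument, pass to a subsequence along which the answer to each of the following questions is eventually constant:

- whether an expression is defined, and whether it is present;
- whether two expressions have the same value;
- whether a finite set of expressions forms a simplex with a given pattern;
- whether two present simplices read the same address at a given threshold.

Let $\mathcal S_j$ be the complex whose vertices are the eventually present expressions of depth $j$, up to eventual equality. Its simplices and their weights are given by the eventual answers. It may be infinite. Projection gives maps $\mathcal S_0\to\mathcal S_1\to\cdots$ that preserve patterns and weights. Every finite part of this structure occurs in all sufficiently late counterexamples.

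Let $c_j$ be the number of distinct addresses read by the simplices of $\mathcal S_j$. Then

$$c_0+\dots+c_{\ell-1}<(1-\varepsilon)\ell F(K)\qquad\text{for every }\ell\geqslant1.\tag{A5}$$

In particular, every $c_j$ is finite.

**(b) Each $\mathcal S_j$ has a finite image in some later $\mathcal S_{j'}$.** We prove this for the simplices of weight at least $\theta$, for all $j$ at once, by downward induction on $\theta$. It is trivial for $\theta>W$.

The simplices of weight exactly $\theta$ in $\mathcal S_j$ fall into finitely many classes, according to their address at threshold $\theta$. A class whose members all have the same projection contributes one image. In any other class, each member $\sigma$ has a partner $\sigma'$ with $\pi\sigma'\neq\pi\sigma$.

Apply the first step of Lemma A3, with $k'=k-1$, in a late counterexample. It yields a simplex $\tau\ne\pi\sigma$ of $\mathcal S_{j+1}$, namely $\tau_1$ or $\pi\sigma'$, such that $w(\tau)\geqslant\theta$ and $\tau\cup\pi\sigma$ is a simplex. Since weights increase strictly, $\tau$ is not contained in $\pi\sigma$. Hence $\pi\sigma$ lies in a simplex of $\mathcal S_{j+1}$ of weight greater than $\theta$. By induction, these simplices have a finite image at some later depth. The case $\theta=1$ proves (b).

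**(c) Equal addresses imply connection.** Let $\mathcal S_\infty$ be the direct limit of the $\mathcal S_j$. Thus two vertices are identified when they have a common image, and the simplices are the images of simplices. A *$\theta$-component* is a connected component of the set of simplices of $\mathcal S_\infty$ with weight at least $\theta$, where two simplices are linked if one contains the other. Let $\nu$ be the number of $\theta$-components, summed over $\theta=1,\dots,W$.

Suppose that $\sigma,\sigma'\in\mathcal S_j$ read the same address at threshold $\theta$. By (b), choose $j'\geqslant j+1$ such that the simplices of $\mathcal S_{j+1}$ have only $M<\infty$ images in $\mathcal S_{j'}$. Apply Lemma A3 with the projection to depth $j'$.

By (ii), the first $M+1$ members of the chain use expressions from a finite set that does not depend on the counterexample. In a late counterexample, they are therefore simplices of $\mathcal S_{j+1}$. By (i), the chain has at most $M$ members. By (iii), the images of $\sigma$ and $\sigma'$ lie in the same $\theta$-component.

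Any finite collection of components has representatives in $\mathcal S_j$ for all large $j$, and we have just shown that they read distinct addresses. Hence $\liminf_jc_j\geqslant\nu$, and (A5) gives

$$\nu\leqslant(1-\varepsilon)F(K).\tag{A6}$$

**(d) The limit is finite and has a junction tree.** Suppose that $\mathcal S_\infty$ is infinite, and let $\theta$ be the largest weight taken by infinitely many simplices. Only finitely many of these lie in a larger simplex. Each of the others is a $\theta$-component by itself, which contradicts (A6).

Since $\mathcal S_\infty$ is finite, for large $j$ there is a set $D$ of vertices of $\mathcal S_j$ such that both $D$ and $\pi(D)$, with the simplices that they contain, map isomorphically onto $\mathcal S_\infty$. Lemma A2, applied in a late counterexample, gives a junction tree for $\mathcal S_\infty$. Denote its nodes by $\sigma_a$, and the intersections along its edges by $\sigma_e$. An empty intersection counts as ordinary, with pattern $\langle\varnothing\rangle$ and weight zero.

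**(e) Counting components.** For each $\theta$, keep the nodes and edges of weight at least $\theta$. They form a forest. The nodes that contain a given simplex of weight at least $\theta$ lie in one component of this forest, and nested simplices determine the same component. The number of $\theta$-components is therefore at least the number of kept nodes minus the number of kept edges. Summing over $\theta$,

$$\nu\geqslant\sum_aw(\sigma_a)-\sum_ew(\sigma_e)\geqslant\sum_aF(K(\sigma_a))-\sum_eF(K(\sigma_e)).\tag{A7}$$

The second inequality uses $\sum_a|\sigma_a|\geqslant\sum_e|\sigma_e|$.

If $\sigma_e$ is not ordinary, then by (P2) both ends of $e$ have the pattern $K(\sigma_e)$. Contracting these edges leaves the last expression in (A7) unchanged. Label each remaining edge with the index set of $\sigma_e$. This set belongs to the patterns at both ends, because $\sigma_e$ is ordinary.

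For each $O\in K$, choose a node that contains the image of $y_O$. This image is ordinary, so $O$ belongs to the pattern of that node. The junction tree property gives the path condition of Definition 1. We have obtained a gluing tree for $K$. Since $F\in\mathcal T_n$, (A7) gives $\nu\geqslant F(K)$, which contradicts (A6). □

### B.3. The Probability Bound

Fix a $K$-tuple $y$ of level $r\geqslant R$. A *certificate* consists of an $\ell\in\{1,\dots,R\}$ and a set of at least $(1-\varepsilon)\ell F(K)$ pairs $(\sigma,\theta)$. Here $\sigma\subseteq D_R(y)$ is a simplex of level greater than $r-\ell$, and $1\leqslant\theta\leqslant w(\sigma)$. The number of certificates is at most a constant $C\geqslant1$ that does not depend on $q$, $r$, or $y$.

A certificate *holds* if $\pi^\ell y$ is present, its pairs specify distinct addresses, and (A4) is true for each pair. By Lemma A4, some certificate holds whenever $y$ is present.

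Reveal the tables in order. The presence of the $K$-tuple $\pi^\ell y$ depends only on the first $r-\ell$ tables. The addresses in each later table are determined before that table is revealed. Each distinct address carries its prescribed value with probability $1/q$, independently of the others. Therefore

$$p_r\leqslant C\max_{1\leqslant\ell\leqslant R}q^{-(1-\varepsilon)\ell F(K)}p_{r-\ell}.$$

Induction gives $p_r\leqslant C^rq^{-(1-\varepsilon)(r-R)F(K)}$, a bound that is trivial for $r\leqslant R$. By (A3),

$$F_P(K)\geqslant(1-\varepsilon)(r-R)F(K)\log q-r\log C.\tag{A8}$$

This also holds when $F(K)=0$. Taking the largest $R$ and $C$ makes it hold for all patterns at once.

## Appendix C. Proof of Theorem 1

Proposition 1 gives one inclusion, since $\mathcal T_n$ is closed. By Proposition 2, rational points are dense in $\mathcal T_n$. It therefore suffices to approximate a rational $F_0\in\mathcal T_n$.

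Let $M\geqslant2$ be an integer such that $F=MF_0$ is integer-valued. Take $\varepsilon=1/M$, and let $R$ and $C$ be as in (A8). Choose $r=MR$ and $q\geqslant\max\{C,\beta^n\}$, and put $\alpha=1/(Mr\log q)$. Equations (A2) and (A8) give

$$|\alpha F_P(K)-F_0(K)|\leqslant\frac{2F_0(N)+n+1}{M}\qquad\text{for all }K.$$

Define $P'$ by drawing from $P$ with probability $\alpha$, and otherwise setting all variables to a new symbol. In any coupling that preserves the marginals in $K$, each predictor in $V(K)$ takes this symbol exactly when $Z$ does. Hence, whenever $V(K)\neq\varnothing$,

$$F_{P'}(K)=h_2(\alpha)+\alpha F_P(K),$$

where $h_2$ is the binary entropy. Since $\alpha\leqslant1/M$, the vectors $F_{P'}$ converge to $F_0$ as $M\to\infty$. □
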